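\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fair}{\textsc{Envy Elimination}}
\newcommand{\univ}{\textsc{Universal Pool}}
\DeclareMathOperator{\val}{val}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\parbox{.92\linewidth}{\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3}}\end{center}}

\title{Resolving Envy with Unlimited Supply:\\ Beyond Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a fixed allocation can be made envy-free by handing out goods from a pool with unlimited supply.
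For additive valuations, Bentert et al.\ (IJCAI 2025) decide this in polynomial time. We drop additivity.
For arbitrary nonnegative integer valuations, we show that there is only one kind of obstruction, namely a certain common scale for the agents' utilities.
If some goods are additive and the others come in explicitly listed packages with arbitrary values, then the problem is polynomial-time equivalent to mean-payoff games, already for two goods.
For homogeneous valuations, with initial items valued separately from the pool, we characterize the pools that resolve the envy of \emph{every} initial allocation.
For explicitly given XOS valuations, recognizing these pools reduces to concurrent stochastic games and is at least as hard as simple stochastic games.
Together with recent algorithms for these games, our reductions solve both problems in polynomial time.
In contrast, repairing one given allocation is NP-complete for XOS valuations, and also if the agents disagree on which goods are additive.
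\end{abstract}

\section{Introduction}

An unfair allocation often cannot be undone. The goods may have been used up, or a will may have fixed who gets them.
What remains is to compensate the envious agents.
Compensation with money is well understood: it succeeds exactly if no cycle of agents has positive total envy~\cite{HS19}.
Bentert, Bredereck, Deltl, Jain, and Kellerhals~\cite{BBDJK25} proposed to compensate with indivisible goods from a pool instead.
Their main result is a polynomial-time algorithm for additive valuations when supply and budget are unlimited.
It rests on two findings.
Envy between agents whose valuations of the pool are not proportional can be removed one pair at a time.
Among agents with proportional valuations, only a system of difference constraints remains.

Additivity is a strong assumption precisely when the supply is unlimited.
A tenth voucher may be as good as the first, but a second bicycle or a second office chair is not.
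Other goods are substitutes, so that an agent cares only about the best use she can make of a bundle.
We ask when adding goods resolves envy for such valuations, and whether this can still be decided efficiently.

Both findings above fail, already for very simple valuations.
A pool may be able to resolve all envy within every proper subgroup of the agents, but not within the whole group.
A single good whose second copy is worthless turns the difference constraints into a two-player game.
We identify what takes their place.

\paragraph{Related work.}
Lin et al.~\cite{Lin26} continue the study of~\cite{BBDJK25} for bounded supply and additive valuations.
They show that one item type is tractable and that two are NP-complete, and they ask which broader valuation structures remain tractable.
Subsidies~\cite{HS19,BDNSV20} correspond to a pool with one divisible good that everybody values linearly.
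Gorantla et al.~\cite{GMV23} and Gagushin et al.~\cite{GMP25} show that many copies of each good admit an envy-free allocation if the valuations are additive and non-proportional.
We know of no earlier characterization or algorithm for adding goods under non-additive valuations.

Several of our tools come from other areas.
The elimination process in Section~\ref{sec:general} is the standard one for max-closed constraints~\cite{JC95}; a similar one is used for house allocation~\cite{GSV19}.
The link between max-plus inequalities and mean-payoff games is classical~\cite{MSS04,AGG12}.
After taking logarithms, our tie vectors are tropical dependences in the sense of Jensen and Payne~\cite{JP14}.
Theorem~\ref{thm:tie} and its fixed-point proof are the counterpart for valuations of the independence certificates of Farkas, Jensen, and Payne~\cite{FJP20}.
Amini, Gaubert, and Gierczak~\cite{AGG} relate tropical independence on metric graphs to turn-based stochastic games, which is the closest precedent for Theorem~\ref{thm:ssg}.
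Our proof of that theorem uses max-average constraints~\cite{BLS24} and duplicates variables as in~\cite{GP15}.
Logarithmic coordinates are also used for entropy games~\cite{AGGG19}.

\paragraph{Our contributions.}
Throughout, supply and budget are unlimited. Table~\ref{tab:overview} summarizes the complexity results.

We first characterize the solvable instances for \emph{arbitrary} valuations with values in $\N$ (Section~\ref{sec:general}).
Envy cannot be resolved if and only if the utilities can be put on a common scale on which every possible bundle is worth more to someone else than to its holder.

We then allow, besides additive goods, \emph{durable} goods that are handed out in explicitly listed packages with arbitrary values (Section~\ref{sec:durable}).
This covers any number of durables with unit demand, and a constant number of durables of which only the first copy counts.
The problem is polynomial-time equivalent to mean-payoff games, and the cycle condition for subsidies is the case in which one player has no choices.
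If a good may be durable for some agents and additive for others, then the problem is NP-complete with two goods.

Next we ask which pools are \emph{universal}, that is, resolve the envy of every initial allocation whose items are valued separately from the pool (Section~\ref{sec:universal}).
For homogeneous valuations, these are exactly the pools without a \emph{tie vector}.
For monotone subadditive valuations, the same criterion, applied to their limits, determines whether envy $\Gamma$ can always be resolved with $\mathcal O(\Gamma)$ goods.

Our main algorithmic result concerns explicitly given XOS valuations over any number of goods (Section~\ref{sec:xos}).
We reduce universality to one discounted concurrent stochastic game.
The difficulty is that tie vectors act multiplicatively, whereas stochastic games are additive.
We overcome it by building the Taylor series of the exponential function into the matrix games that are played at the states.
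Conversely, two goods suffice to encode simple stochastic games.

Polynomial running times then follow from two recent preprints on games (Facts~\ref{fact:mpg} and~\ref{fact:csg}).
The characterizations and reductions do not depend on these preprints.
Our hardness results show that such tools cannot be avoided, as any polynomial-time algorithm for our problems solves games whose complexity was open for decades.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Valuations of the pool & Initial allocation & Complexity & With two goods\\
\midrule
additive & given & P \cite{BBDJK25} & \\
additive goods and listed durables & given & P (Thm~\ref{thm:menu}) & MPG-hard (Thm~\ref{thm:mpg})\\
durability depends on the agent & given & NP-complete & NP-complete (Prop~\ref{prop:mixed})\\
explicit XOS & every & P (Thm~\ref{thm:xos}) & SSG-hard (Thm~\ref{thm:ssg})\\
explicit XOS & given & NP-complete (Prop~\ref{prop:xosnp}) & \\
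\bottomrule
\end{tabular}
\caption{Results for unlimited supply and budget. MPG and SSG stand for mean-payoff games and simple stochastic games. The two new entries ``P'' use Facts~\ref{fact:mpg} and~\ref{fact:csg}.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

Let $\N=\{0,1,\dots\}$. There is a set $A$ of $n\ge2$ \emph{agents}, a set $P$ of \emph{initial items}, and a finite \emph{pool} $R$.
The \emph{initial allocation} $\sigma$ gives disjoint sets $\sigma(a)\subseteq P$ to the agents.
A \emph{package} is a vector $x\in\N^R$.
The \emph{valuation} of agent $b$ assigns a number $v_b(S,x)\in\N$ to every $S\subseteq P$ and every package $x$.
We write $v_b(x)=v_b(\emptyset,x)$, and
\[u_b(a,x)=v_b(\sigma(a),x)\]
for the value that $b$ assigns to the bundle of $a$ once $a$ has received $x$.
An \emph{extension} is a family $(x_a)_{a\in A}$ of packages.
It \emph{resolves envy} if $u_b(b,x_b)\ge u_b(a,x_a)$ for all $a,b\in A$.

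\defproblem{Envy Elimination}{Agents, their valuations, a pool with unlimited supply, and an initial allocation.}{Does some extension resolve envy?}

An instance is \emph{separable} if $u_b(a,x)=u_b(a,0)+v_b(x)$ throughout.
With the \emph{envy gaps} $\gamma(b,a)=u_b(a,0)-u_b(b,0)$, an extension then resolves envy if and only if
\begin{equation}\label{eq:gap}
v_b(x_b)-v_b(x_a)\ge\gamma(b,a)\qquad\text{for all }a\ne b.
\end{equation}
Every choice of integer gaps can be realized with one initial item per agent, so our reductions only specify gaps.
The pool is \emph{universal} if \eqref{eq:gap} is solvable for every choice of gaps.

\defproblem{Universal Pool}{Agents and their valuations of a pool with unlimited supply.}{Is the pool universal?}

A valuation of the pool is \emph{homogeneous} if $v(kx)=kv(x)$ for all $k\in\N$.
We call it \emph{XOS} if $v(x)=\max_k w_k\cdot x$ for finitely many \emph{clauses} $w_k\in\N^R$, which are listed in the input.
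Note that a clause gives the same value to all copies of an item.
Numbers are encoded in binary unless stated otherwise.

A \emph{mean-payoff game} is a directed graph without dead ends, with vertex set $V$ and integer edge weights $w$ of absolute value at most $W$, where $W\ge1$.
Each vertex belongs to Max or to Min.
A \emph{potential} is a map $\pi\colon V\to\Z$ such that $\pi(s)\le w(s,t)+\pi(t)$ holds for some edge leaving each Max vertex $s$, and for all edges leaving each Min vertex $s$.
A potential exists if and only if all vertices have nonnegative value, and deciding this is polynomial-time equivalent to solving the game~\cite{MSS04,AGG12}.
Given an optimal positional strategy of Max, shortest paths yield a potential with values in $[-|V|W,0]$ if one exists.

\begin{fact}[\cite{MPG26}, which credits the first polynomial bound to OpenAI]\label{fact:mpg}
The values and optimal positional strategies of a mean-payoff game with integer weights can be computed in deterministic polynomial time.
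\end{fact}

In each state $s$ of a \emph{discounted concurrent game}, Max picks a row $i$ and Min simultaneously picks a column $j$.
Max receives a reward $\kappa_s(i,j)$, and the play moves to state $t$ with probability $p_s(t\mid i,j)$.
For a discount factor $\beta\in(0,1)$, the values are the unique solution of
$V_s=\val\big[\kappa_s(i,j)+\beta\sum_t p_s(t\mid i,j)V_t\big]_{i,j}$,
where $\val$ is the value of a matrix game~\cite{Sha53}.

\begin{fact}[Ibsen-Jensen~\cite{IJ26}]\label{fact:csg}
Given a discounted concurrent game with rational data and a rational $\varepsilon>0$, all values can be approximated within $\varepsilon$ in deterministic time polynomial in the encoding length of the game, $\beta$, and $\varepsilon$.
\end{fact}

\section{When Valuations are Arbitrary}\label{sec:general}

We start with a characterization that does not even need monotone valuations.
It also allows us to restrict each agent $a$ to a set $X_a\subseteq\N^R$ of admissible packages.

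\begin{theorem}\label{thm:dual}
For arbitrary valuations with values in $\N$ and arbitrary sets $X_a$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] Some extension with $x_a\in X_a$ for all $a$ resolves envy.
\item[(ii)] There are strictly increasing functions $\varphi_a\colon\N\to\mathbb Q$ such that for every $a\in A$ and $x\in X_a$ some agent $b$ satisfies $\varphi_b(u_b(a,x))>\varphi_a(u_a(a,x))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (ii) holds and consider an admissible extension.
Let $a$ maximize $\varphi_a(u_a(a,x_a))$, and let $b$ be the agent provided by (ii) for $x_a$.
Then $\varphi_b(u_b(a,x_a))>\varphi_a(u_a(a,x_a))\ge\varphi_b(u_b(b,x_b))$, so $b$ envies $a$.

Suppose now that (i) fails, and fix $W\in\N$.
Call a linear order $\prec$ on $A\times\{0,\dots,W\}$ \emph{good} if it has two properties.
First, $(a,t)\prec(a,t')$ whenever $t<t'$.
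Second, for every $a$ and $x\in X_a$ with $\max_b u_b(a,x)\le W$, some $b$ satisfies $(a,u_a(a,x))\prec(b,u_b(a,x))$.

We construct a good order by listing the pairs from the top.
Start with $c_a=W$ for all $a$, and repeat the following step while all $c_a$ are nonnegative.
There is an agent $a$ for whom no $x\in X_a$ satisfies both $u_a(a,x)\ge c_a$ and $u_b(a,x)\le c_b$ for all $b\ne a$, as otherwise these packages would resolve envy.
List $(a,c_a)$ and decrease $c_a$ by one.
Once some agent $b^*$ has $c_{b^*}=-1$, list the remaining pairs, in decreasing order for each agent.

To check the second property, take $a$ and $x$ as in its statement.
If $(a,u_a(a,x))$ was listed during the loop, then at that moment some $b\neq a$ had $u_b(a,x)>c_b$, so $(b,u_b(a,x))$ was listed earlier.
Otherwise, $b=b^*$ works.

A good order for $W+1$ restricts to a good order for $W$, and there are finitely many for each $W$.
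By K\H onig's lemma, there is a linear order on $A\times\N$ all of whose restrictions are good.
Every countable linear order embeds into $\mathbb Q$. Letting $\varphi_a(t)$ be the image of $(a,t)$ gives (ii).
\end{proof}

For example, let two agents have the same additive valuation. The first holds an item of value one, and the only pool item has value two.
A certificate is $\varphi_1(t)=t+\frac12[t\text{ even}]$ and $\varphi_2(t)=t+\frac12[t\text{ odd}]$.
In the following sections, the valuations have enough structure to allow for short certificates and efficient algorithms.

\section{When Some Goods are Durable}\label{sec:durable}

In a \emph{menu instance}, the pool is split into \emph{consumables} $C$ and \emph{durables} $D$.
The input contains, for each agent $a$, a nonempty list $X_a\subseteq\N^D$ and a vector $\nu_a\in\N^C$, as well as arbitrary values $u_b(a,x)$ for all $a,b\in A$ and $x\in X_a$.
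Agent $a$ receives one $x\in X_a$ together with any $y\in\N^C$, and $b$ values the result at $u_b(a,x)+\nu_b\cdot y$.

In two natural cases the lists are no restriction.
One is a constant number of durables of which only polynomially many copies matter. These may interact arbitrarily with each other and with the initial items.
The other is a separable instance with any number of durables and unit demand for them.
There, replacing the durables of an agent by her favorite one among them creates no envy.

\begin{theorem}\label{thm:menu}
On menu instances, \fair{} reduces in polynomial time to solving at most $n$ mean-payoff games.
Hence, by Fact~\ref{fact:mpg}, one can find an envy-resolving extension, or report that there is none, in polynomial time.
\end{theorem}

\begin{proof}
Let $Z$ be the set of agents $b$ with $\nu_b=0$.
Partition the other agents into classes of proportional vectors $\nu_b$.
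For $b$ in class $K$, write $\nu_b=d_bw_K$, where $d_b$ is a positive integer and the entries of $w_K\in\N^C$ have greatest common divisor one.

\paragraph{Phase 1: Agents who ignore consumables.}
As long as there are $a\in A$, $x\in X_a$, and $b\in Z$ with $u_b(a,x)>\max_{x'\in X_b}u_b(b,x')$, delete $x$ from $X_a$.
By induction, no solution uses a deleted package, so we reject as soon as a list becomes empty.
Otherwise, every $b\in Z$ receives her favorite remaining package.
She then envies nobody, whichever remaining packages and consumables the others get.

\paragraph{Phase 2: Envy within a class.}
Fix a class $K$. We look for integers $\pi(a,x)$, for $a\in K$ and $x\in X_a$, such that
\begin{equation}\label{eq:menu}
u_b(a,x)+d_b\pi(a,x)\le\max_{x'\in X_b}\big(u_b(b,x')+d_b\pi(b,x')\big)\qquad\text{for all }a,b\in K,\ x\in X_a.
\end{equation}
If an extension $(x_a,y_a)_{a\in A}$ resolves envy, then we solve \eqref{eq:menu} by setting $\pi(a,x_a)=w_K\cdot y_a$ and making all other $\pi(a,x)$ sufficiently negative.
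So we may reject if \eqref{eq:menu} has no solution.

Build a game with a Min vertex $(a,x)$ for each unknown and a Max vertex $(a,x,b)$ for each inequality.
There is an edge of weight zero from $(a,x)$ to each $(a,x,b)$.
For each $x'\in X_b$, there is an edge of weight $\lfloor(u_b(b,x')-u_b(a,x))/d_b\rfloor$ from $(a,x,b)$ to $(b,x')$.
The solutions of \eqref{eq:menu} are exactly the restrictions of potentials to the Min vertices.

Given a solution, let $x_b$ attain the maximum in \eqref{eq:menu} and put $p_b=\pi(b,x_b)$. Then
\begin{equation}\label{eq:class}
u_b(a,x_a)+d_bp_a\le u_b(b,x_b)+d_bp_b\qquad\text{for all }a,b\in K.
\end{equation}

\paragraph{Phase 3: Envy between classes.}
As in~\cite{BBDJK25}, consumables take care of the rest.
Compute $e_K\in\Z^C$ with $w_K\cdot e_K=1$.
Let $U=\max_K\|w_K\|_1$ and $z_K=\lfloor4U^5w_K/\|w_K\|_2\rfloor$, rounded entrywise.
For $L\ne K$, integrality implies that the angle $\vartheta$ between $w_K$ and $w_L$ satisfies $1-\cos\vartheta\ge\frac12\sin^2\vartheta\ge1/(2U^4)$.
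Hence $w_K\cdot(z_K-z_L)\ge2U-U\ge1$. Also $w_K\cdot z_K\ge1$.

Give $y_a=p_ae_K+Mz_K+M'\mathbf 1$ to each $a\in K$, and $y_a=M'\mathbf 1$ to each $a\in Z$.
By \eqref{eq:class}, there is no envy within a class.
For large $M$, no agent in a class envies an agent outside it.
For large $M'$, all $y_a$ are nonnegative.
Numbers $M$ and $M'$ of polynomial length suffice.
\end{proof}

We next show that the games are inherent to the problem.

\begin{theorem}\label{thm:mpg}
Solving mean-payoff games reduces in polynomial time to \fair{} on separable menu instances with two pool items: a consumable worth one to everybody, and a durable of which only the first copy has value.
\end{theorem}

\begin{proof}
We decide whether a given game has a potential.
By inserting vertices, we may assume that there are no loops or parallel edges, and that every Max vertex $s$ has exactly two successors $t_0,t_1$.
Let $M=(|V|+1)W$.
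Each vertex $s$ is an agent who values the durable at $\theta_s=M$.
Each Max vertex $s$ comes with two more agents $s_0,s_1$, where $\theta_{s_0}=0$ and $\theta_{s_1}=2M$.

Let $x_a\in\{0,1\}$ indicate whether $a$ gets the durable, and let $c_a$ be her value for her own package.
For any choice of the $x_a$, every integer vector $c$ can be realized after adding a common constant.
If we set $\gamma(b,a)=-g(a,b)$, then $b$ does not envy $a$ if and only if
\[c_a\le c_b+g(a,b)-x_a(\theta_b-\theta_a).\]
For an edge $(s,t)$ leaving a Min vertex, put $g(s,t)=w(s,t)$. This gives $c_s\le c_t+w(s,t)$.
For a Max vertex $s$, put $g(s,s_i)=iM$ and $g(s_i,t_i)=w(s,t_i)-iM$ for $i\in\{0,1\}$. This gives
\begin{align*}
c_s&\le c_{s_0}+Mx_s,& c_{s_0}&\le c_{t_0}+w(s,t_0)-Mx_{s_0},\\
c_s&\le c_{s_1}+M(1-x_s),& c_{s_1}&\le c_{t_1}+w(s,t_1)-M(1-x_{s_1}).
\end{align*}
All other values of $g$ are $4M$.

If envy is resolved, then $c_s\le c_{s_i}\le c_{t_i}+w(s,t_i)$ for $i=x_s$. Thus $c$ restricts to a potential.
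Conversely, take a potential $\pi$ with values in $[-|V|W,0]$.
Put $c_s=\pi(s)$, $c_{s_i}=\pi(t_i)+w(s,t_i)$, and $x_{s_i}=i$.
At a Max vertex $s$, let $x_s$ be the index of an edge that satisfies the potential inequality. At a Min vertex, $x_s$ is arbitrary.
Since $c_s-c_{s_i}\le M$, the displayed inequalities hold.
The remaining ones hold because any two entries of $c$, and any two entries of $\theta$, differ by at most $2M$.
\end{proof}

Once the durables are chosen, the amounts of the unit-value consumable satisfy difference constraints with integer data. It therefore makes no difference whether this good is divisible.
So even for additive valuations, deciding whether subsidies together with at most one pool item per agent can resolve envy is equivalent to mean-payoff games.

Theorem~\ref{thm:menu} needs the agents to agree on which goods are durable.

\begin{proposition}\label{prop:mixed}
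\fair{} is NP-complete on separable instances in which values add up over different items and each agent values each item either linearly or only for its first copy. This holds even with two pool items.
\end{proposition}

\begin{proof}
After guessing which items occur in each package, we are left with an integer linear program. So the problem is in NP.

For hardness, we reduce from \textsc{Good Simultaneous Approximation}~\cite{Lag85}.
Given rationals $\alpha_1,\dots,\alpha_d$ and $\varepsilon>0$ and a positive integer $N$, it asks for an integer $1\le q\le N$ such that each $q\alpha_i$ is within $\varepsilon$ of an integer.
We may assume that $\alpha_i\ge1$.
Agents $a_i$ and $b_i$ have the linear values $(\alpha_i,1)$ for the two items, and agent $o$ has the linear values $(1,0)$.
For $r\in\{1,2\}$, agent $z_r$ has the valuation $\min\{1,x_r\}$.

The gaps $\gamma(z_1,b_i)=\gamma(z_1,o)=\gamma(z_2,a_i)=\gamma(z_2,o)=1$ force $a_i$ to get only item 1, $b_i$ to get only item 2, and $o$ to get nothing.
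Say that $a_i$ gets $q_i$ copies and $b_i$ gets $p_i$ copies.
The gaps $\gamma(a_i,a_j)=0$ make all $q_i$ equal to some $q$.
The gaps $\gamma(a_1,o)=\alpha_1$ and $\gamma(o,a_1)=-N$ state that $1\le q\le N$.
The gaps $\gamma(a_i,b_i)=\gamma(b_i,a_i)=-\varepsilon$ state that $|q\alpha_i-p_i|\le\varepsilon$.
All other gaps are $-(N\max_i\alpha_i+1)$.
They hold whenever $q\le N$, each $p_i$ is an integer nearest to $q\alpha_i$, and each $z_r$ gets one copy of item $r$.
So the two instances are equivalent, and we finish by clearing denominators.
\end{proof}

\section{When Every Allocation Must Be Repaired}\label{sec:universal}

Money cannot help if two agents envy each other, but goods can.
We now determine when a pool can overcome any envy whatsoever.
In this section, valuations of the pool may take nonnegative real values.

An extension is \emph{strict} if $v_b(x_b)>v_b(x_a)$ for all $a\ne b$.
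A \emph{tie vector} is a nonzero $\lambda\in\R_{\ge0}^A$ such that, for every package $x$, the maximum $\max_a\lambda_av_a(x)$ is attained by at least two agents.

\begin{theorem}\label{thm:tie}
For homogeneous valuations, the following are equivalent:
(i) the pool is universal, (ii) there is a strict extension, and (iii) there is no tie vector.
\end{theorem}

\begin{proof}
An extension that resolves positive gaps is strict, and a large multiple of a strict extension resolves any gaps. So (i) and (ii) are equivalent.

Let $(x_a)$ be strict and let $\lambda\ge0$ be nonzero.
All $v_a(x_a)$ are positive, so an agent $a$ who maximizes $\lambda_av_a(x_a)$ attains a positive value.
For $b\ne a$ with $\lambda_b>0$, we have $\lambda_bv_b(x_a)<\lambda_bv_b(x_b)\le\lambda_av_a(x_a)$.
Thus the maximum at $x_a$ is unique, and $\lambda$ is not a tie vector.

Now assume (iii). Let $\Delta$ be the probability simplex on $A$, and let
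\[U_a=\{\lambda\in\Delta:\text{ some package $x$ has }\lambda_av_a(x)>\lambda_bv_b(x)\text{ for all }b\ne a\}.\]
These sets are open, and they cover $\Delta$ by (iii).
Since $\lambda_a>0$ on $U_a$, the face spanned by any $S\subseteq A$ is covered by the sets $U_a$ with $a\in S$.
By the Knaster--Kuratowski--Mazurkiewicz lemma for open sets, some $\lambda$ lies in every $U_a$.
Let $x_a$ witness $\lambda\in U_a$, and put $s_a=1/(\lambda_av_a(x_a))$.
Then $s_av_b(x_a)<1/\lambda_b=s_bv_b(x_b)$ for all $a\ne b$.
These strict inequalities survive if we replace the $s_a$ by nearby rationals and then clear denominators.
The extension $(s_ax_a)$ is then strict.
\end{proof}

Additive valuations have a tie vector if and only if one of them is zero or two of them are proportional, because finitely many hyperplanes do not cover the positive integer vectors.
This recovers the pairwise criterion of~\cite{BBDJK25}.

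For XOS valuations, no criterion on small groups exists.
Let $A=R=\Z/n\Z$ with $n\ge3$, and let $v_a(x)=\max\{x_a,x_{a+1}\}$.
Constant positive vectors are tie vectors.
Any non-constant vector has $\lambda_a>\lambda_{a+1}$ for some $a$, and then one copy of item $a+1$ gives a unique maximum.
A tie vector of a proper subgroup, padded with zeros, would be a non-constant tie vector.
So the pool is universal for every proper subgroup, but not for all $n$ agents.

The criterion extends to subadditive valuations through the homogeneous \emph{limit valuations} $\bar v_a(x)=\lim_{k\to\infty}v_a(kx)/k$, which exist by Fekete's lemma.

\begin{corollary}\label{cor:sub}
Fix monotone subadditive valuations of the pool.
If the limit valuations have no tie vector, then all gaps of at most $\Gamma$ can be resolved with $\mathcal O(\Gamma)$ items.
Otherwise, the number of items needed when all gaps equal $\Gamma$ is $\omega(\Gamma)$, where we count an unsolvable instance as infinite.
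\end{corollary}

\begin{proof}
If $(x_a)$ is strict for the limit valuations, then $v_b(kx_b)-v_b(kx_a)=\Omega(k)$ for all $a\neq b$. This proves the first claim.

For the second claim, suppose that for infinitely many $\Gamma$ an extension $(x_a^\Gamma)$ of size $\mathcal O(\Gamma)$ resolves the gaps $\Gamma$.
Along a subsequence, each $x_a^\Gamma/\Gamma$ converges to some $\xi_a$.
By monotonicity and subadditivity, the valuations are $L$-Lipschitz in the $\ell_1$-norm for some $L>0$.
Choose an integer $q\geq1$ and packages $z_a$ with $\|z_a/q-\xi_a\|_1\le1/(4L)$.
Comparing $x_a^\Gamma$ with $\lfloor\Gamma/q\rfloor z_a$ gives
\[|v_b(x_a^\Gamma)/\Gamma-\bar v_b(z_a)/q|\le1/4+o(1).\]
Hence $\bar v_b(z_b)-\bar v_b(z_a)\ge q/2$ for all $a\ne b$.
So $(z_a)$ is strict for the limit valuations, and they have no tie vector by Theorem~\ref{thm:tie}.
\end{proof}

\section{When Valuations are XOS}\label{sec:xos}

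Let $v_a(x)=\max_kw_{a,k}\cdot x$.
This formula extends to real vectors $x\ge0$.
By continuity and homogeneity, allowing real packages changes neither the tie vectors nor the existence of a strict extension.

\begin{theorem}\label{thm:xos}
For XOS valuations over any number of items, \univ{} reduces in polynomial time to approximating the values of one discounted concurrent game.
Hence, by Fact~\ref{fact:csg}, it is polynomial-time solvable.
If the pool is universal, then an extension that resolves any given gaps can be computed in polynomial time.
\end{theorem}

For a choice $\mathbf k=(k_a)_{a\in A}$ of one clause per agent, let $\mathrm{LP}(\mathbf k)$ be the following system in the variables $x_a\in\R_{\ge0}^R$:
\[w_{b,k_b}\cdot x_b-w_{b,l}\cdot x_a\ge1\qquad\text{for all }a\ne b\text{ and all clauses $l$ of }b.\]
By Theorem~\ref{thm:tie}, the pool is universal if and only if some $\mathrm{LP}(\mathbf k)$ is feasible.
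In that case, a suitable multiple of a rational solution resolves any given gaps.
So our task is to find $\mathbf k$ among exponentially many choices.

By the standard size bounds for linear programs, we can compute a polynomially bounded positive integer $Q$ with the following property.
Every feasible $\mathrm{LP}(\mathbf k)$ has a solution in which all $\|x_a\|_1$ and all $w_{a,k_a}\cdot x_a$ are at most $e^{Q-1}$.
We set
\[J=20Q,\qquad\delta=2^{-J},\qquad\mu=\frac{\delta}{2n\cdot J!\cdot32^Q},\]
and compute a rational $\tau$ with $(1-\delta)e^{-Q}\le\tau\le e^{-Q}$. All these numbers have polynomial length.

Think of $z\in\R^A$ as the logarithms of the final utilities.
Agent $a$ needs a package $x$ with $v_b(x)<e^{z_b-z_a}v_a(x)$ for all $b\ne a$.
We express this by a linear system whose coefficients are \emph{affine} in $z$.
Fix $a$ and a clause $k$ of $a$, and write $t_b=z_b-z_a+Q$.
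The system has nonnegative variables $x\in\R^R$ and $y_{b,j}$ for $b\ne a$ and $0\le j\le J$. For each $b\ne a$, it requires
\begin{align}
w_{a,k}\cdot x-y_{b,0}&>0,\label{eq:s1}\\
(t_b/j)\,y_{b,j-1}-y_{b,j}&>0&&\text{for }1\le j\le J,\label{eq:s2}\\
\textstyle\tau\sum_{j=0}^Jy_{b,j}-w_{b,l}\cdot x&>0&&\text{for all clauses $l$ of }b.\label{eq:s3}
\end{align}
Let $M_{a,k}(z)$ be its coefficient matrix, with one row per variable and one column per inequality.
The system is solvable if and only if $\val M_{a,k}(z)>0$.

\begin{lemma}\label{lem:taylor}
\begin{enumerate}
\item[(a)] If some $z\in\R^A$ satisfies $\val M_{a,k_a}(z)>0$ for all $a$, then $\mathrm{LP}(\mathbf k)$ is feasible.
\item[(b)] If $\mathrm{LP}(\mathbf k)$ is feasible, then some $z\in[1,Q]^A$ satisfies $\val M_{a,k_a}(z)\ge\mu$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a solution $(x_a,y)$ of the system for $a$ and $k_a$.
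Inequality \eqref{eq:s2} for $j=1$ forces $t_b>0$.
Then \eqref{eq:s1} and \eqref{eq:s2} give $y_{b,j}\le(t_b^j/j!)\,w_{a,k_a}\cdot x_a$ for all $j$.
By \eqref{eq:s3},
\[v_b(x_a)<\tau e^{t_b}\,w_{a,k_a}\cdot x_a\le e^{z_b-z_a}\,w_{a,k_a}\cdot x_a.\]
In particular, $w_{a,k_a}\cdot x_a>0$. Scale each $x_a$ so that $w_{a,k_a}\cdot x_a=e^{z_a}$.
Then $v_b(x_a)<w_{b,k_b}\cdot x_b$ for all $a\ne b$, and a common multiple of the $x_a$ solves $\mathrm{LP}(\mathbf k)$.

(b) Take a solution as in the definition of $Q$, and put $c_a=w_{a,k_a}\cdot x_a\in[1,e^{Q-1}]$ and $z_a=1+\ln c_a$.
Fix $a$. We have $1\le t_b\le2Q$ and $c_ae^{t_b-Q}=c_b$.
Use $x=x_a$ and
\[y_{b,j}=(1-\delta)^{j+1}c_a\,t_b^j/j!.\]
The left-hand sides of \eqref{eq:s1} and \eqref{eq:s2} equal $\delta(1-\delta)^jc_at_b^j/j!$ for $j=0$ and $j\ge1$, respectively. So they are at least $\delta/(2\cdot J!)$.

By Taylor's theorem, truncating the series of $e^{t_b}$ after degree $J$ causes a relative error of at most $t_b^{J+1}/(J+1)!\le(2eQ/(J+1))^{J+1}\le\delta$.
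Therefore
\[\tau\sum_jy_{b,j}\ge(1-\delta)^{J+3}c_b\ge c_b-(J+3)\delta e^Q\ge c_b-\tfrac12.\]
Since $w_{b,l}\cdot x_a\le c_b-1$, the left-hand side of \eqref{eq:s3} is at least $\frac12$.

The variables sum to at most $e^Q+(n-1)e^{3Q}\le n\cdot32^Q$.
Dividing by their sum gives a mixed strategy of the row player that guarantees at least $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
Every entry of $M_{a,k}(z)$ has the form $\kappa+p(z_b-z_a)$ for an agent $b$, a rational $\kappa$, and a rational $p\in[0,1]$.
Define $H\colon\R^A\to\R^A$ by
\[H_a(z)=z_a+\max_k\val M_{a,k}(z)=\max_k\val\big[\kappa+pz_b+(1-p)z_a\big].\]
The map $H$ is monotone and commutes with adding a constant to all coordinates. It is thus nonexpansive in the maximum norm.

\paragraph{The game.}
There is a state $a$ for each agent and a state $(a,k)$ for each of her clauses.
In state $a$, Max chooses $k$, gets no reward, and moves to $(a,k)$.
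In state $(a,k)$, the players choose a row and a column of $M_{a,k}$.
If the entry is $\kappa+p(z_b-z_a)$, then the reward is $\kappa$, and the next state is $b$ with probability $p$ and $a$ otherwise.
The discount factor is $\beta=1-\mu/(4Q)$.

Let $V$ be the value vector and put $z^*_a=\beta V_a$.
The value equations read $V_a=\beta\max_kV_{(a,k)}$ and $V_{(a,k)}=z^*_a+\val M_{a,k}(z^*)$.
So $z^*$ is the unique fixed point of the monotone contraction $\beta^2H$.

\paragraph{The algorithm.}
Compute a rational vector $\tilde z$ within distance $(1-\beta^2)/4$ of $z^*$ in the maximum norm.
Evaluate all $\val M_{a,k}(\tilde z)$ by linear programming.
If every agent $a$ has a clause $k_a$ with positive value, then accept and solve $\mathrm{LP}(\mathbf k)$. Otherwise, reject.

\paragraph{Correctness.}
If we accept, then $\mathrm{LP}(\mathbf k)$ is feasible by Lemma~\ref{lem:taylor}(a).
Conversely, let the pool be universal.
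By Lemma~\ref{lem:taylor}(b), some $z\in[1,Q]^A$ has $H(z)\ge z+\mu\mathbf 1$.
Since $\beta^2\mu\ge\mu/2\ge(1-\beta^2)Q$, we get $\beta^2H(z)\ge z$.
Iterating $\beta^2H$ from $z$ shows that $z^*\ge z\ge\mathbf 1$. Hence
\[H(z^*)-z^*=(\beta^{-2}-1)z^*\ge(1-\beta^2)\mathbf 1.\]
As $H$ is nonexpansive, $H(\tilde z)-\tilde z\ge\frac12(1-\beta^2)\mathbf 1>0$, and we accept.

\paragraph{Running time.}
The game has polynomially many states and actions. Its data, $\beta$, and the required accuracy have polynomial length.
All other steps are linear programs of polynomial size.
\end{proof}

We next show that stochastic games are needed even for two items.
A \emph{simple stochastic game}~\cite{Con92} is a directed graph with two sinks $0$ and $1$ whose other vertices are Max, Min, or average vertices.
Min and average vertices have two successors, and Max vertices have one or two.
Its value vector is the least $y\ge0$ such that $y_0=0$, $y_1\ge1$, and every other $y_i$ is at least the maximum, minimum, or mean, respectively, over the successors of $i$.
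All values lie in $[0,1]$.
The task is to decide whether a given non-sink vertex $s$ has value greater than $\frac12$.

\begin{theorem}\label{thm:ssg}
Simple stochastic games reduce in polynomial time to \univ{} with XOS valuations, even with two pool items and positive clause entries encoded in unary.
\end{theorem}

\begin{proof}
Let $V$ be the vertex set.
By subdividing edges with Max vertices, we may assume that the successors of a vertex differ from it and from each other.
We fix a small $\varepsilon>0$ in Step 3. Consider the following system in positive variables $(c_i)_{i\in V}$:
\begin{enumerate}
\item[(1)] $c_i\ge c_j/(1+2\varepsilon)$ for all $i\ne j$;
\item[(2)] $c_i\ge c_0$ for all $i\ne0$, as well as $c_1\ge(1+2\varepsilon)c_0$ and $c_0\ge c_s/(1+\varepsilon)$;
\item[(3)] $c_i\ge c_j$ for each successor $j$ of a Max vertex $i$;
\item[(4)] $c_i\ge\min\{c_j,c_k\}$ for each Min vertex $i$, and $c_i\ge(c_j+c_k)/2$ for each average vertex $i$, where $j$ and $k$ are the successors of $i$.
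\end{enumerate}
Substituting $c_i=c_0(1+2\varepsilon y_i)$ shows that the system is solvable if and only if $s$ has value at most $\frac12$.
We construct valuations that have a tie vector exactly in this case. The claim then follows from Theorem~\ref{thm:tie}.

\paragraph{Step 1: From inequalities to tests.}
A \emph{test} is a pair $(i,\Phi)$ with $\Phi\in[1-2\varepsilon,1+2\varepsilon]^V$ and $\Phi_i=1$.
A vector $L\in\R^V_{\ge0}$ \emph{passes} it if $L_i\le\max_{j\ne i}L_j\Phi_j$.
We turn each inequality with left-hand side $c_i$ into tests $(i,\Phi)$, in which all coordinates that we do not mention equal $1-2\varepsilon$.
An inequality of the form $c_i\ge c_j/\phi$ gives the test with $\Phi_j=\phi$.
A Min vertex gives the test with $\Phi_j=\Phi_k=1$.
An average vertex gives the segment of all tests with $\Phi_j=1+r$ and $\Phi_k=1-r$, where $|r|\le\varepsilon$.

If $c$ solves the system, then $L=(1/c_i)_{i\in V}$ passes all tests.
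For average vertices, this follows from $\min\{c_j/(1+r),c_k/(1-r)\}\le(c_j+c_k)/2$.

Conversely, let a nonzero $L$ pass all tests.
Applying the tests from (1) to an index $i$ with largest $L_i$ gives $L_j\ge L_i/(1+2\varepsilon)$ for all $j$.
So $L$ is positive and $c=(1/L_i)_{i\in V}$ satisfies (1).
Moreover, $(1-2\varepsilon)L_l<L_{l'}$ for all $l,l'\in V$, so a coordinate that we did not mention never helps to pass a test.
Each test therefore implies its inequality.
For an average vertex, use $r=(c_j-c_k)/(c_j+c_k)$, which lies in $[-\varepsilon,\varepsilon]$ and makes both $c_j/(1+r)$ and $c_k/(1-r)$ equal to the mean.

\paragraph{Step 2: From tests to a path.}
Create two agents, called twins, for each vertex.
For $\Phi\in\R^V$, let $\hat\Phi\in\R^A$ give both twins of $i$ the entry $\Phi_i$.
Regard a single test as a segment of length zero.
For each segment of tests, from $(i,\Phi)$ to $(i,\Phi')$, and each twin $o$ of $i$, write down the four points
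\[\hat\Phi,\qquad\hat\Phi-\varepsilon e_o,\qquad\hat\Phi'-\varepsilon e_o,\qquad\hat\Phi',\]
where $e_o$ is a unit vector.
Concatenating these lists gives a polygonal path $\Psi_0,\dots,\Psi_K$ in $[1-2\varepsilon,1+2\varepsilon]^A$.
The number $K$ is polynomial and does not depend on $\varepsilon$.

Say that a nonzero $\lambda\in\R_{\ge0}^A$ \emph{ties} if $\max_a\lambda_a\Psi(a)$ is attained twice at every point $\Psi$ of the path.
We claim that such a vector exists if and only if some nonzero $L$ passes all tests.

If $L$ passes all tests, then $\hat L$ ties.
Indeed, at a point where all twins have equal entries, two twins attain the maximum.
Every other point is $\hat\Phi-te_o$ for a test $(i,\Phi)$, a twin $o$ of $i$, and $0\le t\le\varepsilon$.
There, the maximum is attained by both twins of some $j\ne i$.

Conversely, let $\lambda$ tie, and let $L_i$ be the larger entry of $\lambda$ on the twins of $i$.
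Suppose that $L$ fails a test $(i,\Phi)$, so that $L_i>0$.
Let $o'$ be a twin of $i$ with $\lambda_{o'}=L_i$, and let $o$ be the other twin.
Then $o'$ is the unique maximizer at the point $\hat\Phi-\varepsilon e_o$ of the path, a contradiction.

\paragraph{Step 3: From the path to valuations.}
Set $\varepsilon=1/E$ with $E=40K^2$, and let $B_k=4K^2+k^2$.
Let $g_a\colon[0,K]\to\R$ interpolate linearly between the values $g_a(k)=B_k\Psi_k(a)$ for $k=0,\dots,K$.
Since $|g_a(k)-B_k|\le\frac14$, the slope on $[k,k+1]$ is within $\frac12$ of $2k+1$.
So $g_a$ is convex and has slopes in $(0,2K)$.
Each of its $K$ affine pieces $\ell$ is at least $4K^2-\frac14-2K^2>0$ on all of $[0,K]$.
Give agent $a$ the clause $(\ell(0),\ell(K))$ for each piece $\ell$. For $x\ne0$, we then have
\[v_a(x_1,x_2)=(x_1+x_2)\,g_a\!\left(\frac{Kx_2}{x_1+x_2}\right).\]
Hence, up to positive factors, the vectors $(v_a(x))_{a\in A}$ for real $x\ge0$ with $x\ne0$ are exactly the points of the path.
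The tie vectors are therefore the vectors that tie.
Multiplying all clauses by $E(E+2)$ makes their entries positive integers of polynomial magnitude.
\end{proof}

Every instance in which all gaps are positive is solvable if and only if the pool is universal.
So Theorems~\ref{thm:xos} and~\ref{thm:ssg} also settle \fair{} on separable XOS instances in which everybody initially envies everybody else.
For general gaps, a pool that is not universal can pose a harder problem.

\begin{proposition}\label{prop:xosnp}
\fair{} is NP-complete on separable instances with XOS valuations, even if all agents have the same valuation.
\end{proposition}

\begin{proof}
For membership in NP, guess the clause that each agent uses for her own package. What remains is an integer linear program.

For hardness, take a CNF formula with $d$ variables in which no clause contains a variable in both signs.
Create $d+1$ agents for each clause of the formula, and number all agents $2,\dots,n+1$.
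Choose distinct primes $p_1,\dots,p_d>n+1$ of polynomial magnitude.
The pool has $d$ items, and $v(x)=\max_lp_lx_l$. The possible values of a package are thus the nonnegative multiples of the primes.

Agent $i$ initially holds an item of value $o_i$, which we choose by the Chinese remainder theorem.
Modulo $p_l$, it is $1$ if the clause of $i$ contains variable $l$ positively, $0$ if it contains it negatively, and $i$ otherwise.
Envy is resolved if and only if all bundles have the same value.
This is possible if and only if there is an integer $c\ge\max_i o_i$ such that each $o_i$ is congruent to $c$ modulo some $p_l$.

Given a satisfying assignment, choose a large $c$ that is congruent to the truth value of variable $l$ modulo $p_l$ for all $l$.
Conversely, given $c$, set variable $l$ to true if and only if $c\equiv1\pmod{p_l}$.
Each prime serves at most one agent through a residue other than $0$ and $1$.
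So among the $d+1$ agents of each clause, one is served through the residue $0$ or $1$, and the corresponding literal is true.
\end{proof}

\section{Conclusion}

With unlimited supply, the possibility of resolving envy has an exact characterization for all nonnegative integer valuations.
For menu instances and for the universality of XOS pools, it is decided by a two-player game, and it is as hard as mean-payoff games and simple stochastic games, respectively.
Our running times inherit the large exponents of the known game algorithms, and we make no claim that they are practical.

Several questions remain.
Is \fair{} polynomial-time solvable for XOS valuations and a constant number of items?
Proposition~\ref{prop:xosnp} uses many items and large numbers.
Can Theorem~\ref{thm:xos} be extended to valuations that are given by demand oracles?
Finally, Corollary~\ref{cor:sub} determines when linearly many items suffice.
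It would be interesting to know which larger growth rates occur, and how well the smallest number of added items can be approximated.

\begin{thebibliography}{99}\small

\bibitem{AGGG19} M.~Akian, S.~Gaubert, J.~Grand-Cl\'ement, and J.~Guillaud. The operator approach to entropy games. arXiv:1904.05151, 2019.

\bibitem{AGG12} M.~Akian, S.~Gaubert, and A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Int.\ J.\ Algebra Comput.}, 22(1), 2012.

\bibitem{AGG} O.~Amini, S.~Gaubert, and L.~Gierczak. Preprint on the tropical rank and independence of functions on metric graphs. Cited from memory, for attribution only.

\bibitem{BBDJK25} M.~Bentert, R.~Bredereck, E.~Deltl, P.~Jain, and L.~Kellerhals. How to resolve envy by adding goods. In \emph{Proc.\ IJCAI}, pages 3753--3761, 2025.

\bibitem{BLS24} M.~Bodirsky, G.~Loho, and M.~Skomra. Reducing stochastic games to semidefinite program feasibility. arXiv:2411.09646, 2024.

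\bibitem{BDNSV20} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{Proc.\ EC}, pages 23--39, 2020.

\bibitem{Con92} A.~Condon. The complexity of stochastic games. \emph{Inf.\ Comput.}, 96(2):203--224, 1992.

\bibitem{MPG26} \emph{Explicit strongly polynomial bounds for mean-payoff and parity games}. arXiv:2612.09645, 2026.

\bibitem{FJP20} G.~Farkas, D.~Jensen, and S.~Payne. The Kodaira dimensions of $\overline{\mathcal M}_{22}$ and $\overline{\mathcal M}_{23}$. arXiv preprint, 2020.

\bibitem{GMP25} E.~Gagushin, M.~Mertzanidis, and A.~Psomas. On the existence of fair allocations for goods and chores under dissimilar preferences. arXiv:2511.03810, 2025.

\bibitem{GSV19} J.~Gan, W.~Suksompong, and A.~A. Voudouris. Envy-freeness in house allocation problems. \emph{Math.\ Soc.\ Sci.}, 101:104--106, 2019.

\bibitem{GMV23} P.~Gorantla, K.~Marwaha, and S.~Velusamy. Fair allocation of a multiset of indivisible items. In \emph{Proc.\ SODA}, 2023.

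\bibitem{GP15} D.~Grigoriev and V.~V. Podolskii. Complexity of tropical and min-plus linear prevarieties. \emph{Comput.\ Complex.}, 24(1):31--64, 2015.

\bibitem{HS19} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{Proc.\ SAGT}, pages 374--389, 2019.

\bibitem{IJ26} R.~Ibsen-Jensen. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

\bibitem{JC95} P.~G. Jeavons and M.~C. Cooper. Tractable constraints on ordered domains. \emph{Artif.\ Intell.}, 79(2):327--339, 1995.

\bibitem{JP14} D.~Jensen and S.~Payne. Tropical independence I: Shapes of divisors and a proof of the Gieseker--Petri theorem. \emph{Algebra Number Theory}, 8(9):2043--2066, 2014.

\bibitem{Lag85} J.~C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. \emph{SIAM J.\ Comput.}, 14(1):196--209, 1985.

\bibitem{Lin26} C.-C. Lin, G.~Fertin, P.-A. Chen, S.~Vialette, G.~Jean, E.~Benoist, and C.~Cleveland. Resolving envy by adding goods with bounded supply: A type-count dichotomy and two-agent hardness. arXiv:2608.10326, 2026.

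\bibitem{MSS04} R.~H. M\"ohring, M.~Skutella, and F.~Stork. Scheduling with AND/OR precedence constraints. \emph{SIAM J.\ Comput.}, 33(2):393--415, 2004.

\bibitem{Sha53} L.~S. Shapley. Stochastic games. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 39(10):1095--1100, 1953.

\end{thebibliography}

\end{document}
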